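# A SHORT PROOF OF THE CONSTRAINED OPEN MAPPING THEOREMS OF BIAN AND WEBB

Claude

*Autonomous unpublished manuscript*

**Abstract.** The constrained open mapping theorem of Bian and Webb is proved from the definitions, with the original radius and the pseudo-Lipschitz property of the inverse. The theorem concerns a Lipschitz mapping between Banach spaces, restricted to a closed set, whose γ-Gâteaux inverse derivatives are bounded and nearly tangent to that set. Ekeland's variational principle is replaced by a single summation and the divergence of the harmonic series. The same argument gives their companion theorem, in which the mapping only has closed graph and the constraint is a closed convex cone into which the bounded inverse derivatives map the unit ball.

## 1. *Introduction*

Controllability problems with restricted controls lead to the question of whether the image $f(K)$ of a constraint set contains a ball. Aubin and Frankowska [1, Theorem 3.4.3] gave an answer for Fréchet differentiable mappings, and Welsh [13] treated the unconstrained problem by means of a weak inverse derivative. Bian and Webb [2] extended both results by allowing the inverse derivative a relative error $\gamma<1$. Their main result, [2, Theorem 3.2], deals with a Lipschitz mapping and a closed constraint to which the bounded inverse derivatives are nearly tangent. Their proof rests on Ekeland's variational principle [5].

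Theorems of this kind are now usually derived from the regularity criterion of Fabian and Preiss [6] and Ioffe [8] (see [4, Proposition 1.5] and [10, Theorem 7]), which is itself obtained from Ekeland's principle. Another route is the 'long orbit or empty value' principle of Ivanov and Zlateva [9]. The usual proofs of both principles make a nearly optimal choice at each stage of an iteration, and then show that this choice leaves no room for improvement in the limit.

In this paper we show that no optimization is needed. To solve $f(x)=y$ in $K$, we move at time $n$ to *any* point of $K$ that lowers $\|y-f(\cdot)\|$ by at least $1/n$ plus a fixed multiple of the distance travelled. If there is no such point, we stay where we are. The total distance is finite, so the iterates converge. If the limit were not a solution, we would move at every late time, which is impossible because $\sum 1/n=\infty$.

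This proves [2, Theorem 3.2] in full, with both conclusions read off from one estimate (Theorem 3.1). One extra term in the test gives the closed graph result [2, Theorem 3.8] for convex cones (Theorem 3.5). The proofs quote no other result. Remarks 3.2 and 3.3 say what is borrowed and what has been removed.

## 2. *Preliminaries*

Throughout, $X$ and $Y$ are Banach spaces with open unit balls $B_X$ and $B_Y$, and $B_X(x_0,\delta)=x_0+\delta B_X$. For $x\in K\subset X$, the tangent cone $T_K(x)$ consists of the vectors $v$ for which there are positive numbers $t_k\to0$ and points $z_k\in K$ with
$$z_k=x+t_kv+o(t_k).$$

A set-valued mapping $F$ from $Y$ to $X$ is *pseudo-Lipschitz* around a point $(y_0,x_0)$ of its graph, with constant $L$, if there are neighbourhoods $V$ of $y_0$ and $U$ of $x_0$ such that
$$F(y_1)\cap U\subset F(y_2)+L\|y_1-y_2\|B_X\qquad(y_1,y_2\in V).$$

**Definition 2.1** ([2]). Let $f$ map a subset $E$ of $X$ into $Y$, and let $x\in E$. A mapping $\Gamma(x):Y\to X$ is a *γ-G inverse derivative* of $f$ at $x$ if, for each $u\in Y$,
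$$\|f(x+t\Gamma(x)u)-f(x)-tu\|\le\gamma\|u\|\,t+o(t)\tag{2.1}$$
as $t\downarrow0$ with $x+t\Gamma(x)u\in E$.

**Remark 2.2.** In [2] the vector on the left of (2.1) is required to have the form $t\gamma\|u\|w+o(t)$ with $\|w\|\le1$. This implies (2.1), whether or not $w$ depends on $t$. The mapping $\Gamma(x)$ need not be linear, homogeneous or continuous.

## 3. *Constrained open mapping theorems*

We treat closed constraint sets first and cones afterwards. In both cases $x_0\in K$, $\delta>0$ and $0\le\gamma<1$ are fixed, and we write
$$D=B_X(x_0,\delta),\qquad f_K^{-1}(y)=\{x\in K\cap D: f(x)=y\}.$$
Parts (b) and (c) of the following theorem are [2, Theorem 3.2].

**Theorem 3.1.** *Let $K\subset X$ be closed, let $\Omega$ be a neighbourhood of $K$, and let $f:\Omega\to Y$ be Lipschitz with constant $l$ on $\Omega\cap D$. Let $M>0$ and $0\le\alpha<1$. Assume that at every $x\in K\cap D$ the mapping $f$ has a γ-G inverse derivative $\Gamma(x)$, and that*

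(i) $\|\Gamma(x)u\|\le M\|u\|$ *for $u\in B_Y$;*

(ii) $\Gamma(x)B_Y\subset T_K(x)+\alpha\Gamma(x)B_Y$;

(iii) $\alpha Ml<1-\gamma$.

*Put*
$$\kappa=\frac{1-\gamma-\alpha Ml}{M(1+\alpha)}.$$
*Then the following hold.*

(a) *If $0<c<\kappa$, $a\in K$, $y\in Y$ and $\|a-x_0\|+\|y-f(a)\|/c<\delta$, then some $x\in f_K^{-1}(y)$ satisfies $\|x-a\|\le\|y-f(a)\|/c$.*

(b) $B_Y(f(x_0),\kappa\delta)\subset f(K\cap D)$.

(c) *$f_K^{-1}$ is pseudo-Lipschitz around $(f(x_0),x_0)$, with any constant $L>1/\kappa$.*

*Proof.* (a) Write $r(z)=\|y-f(z)\|$ and set $x_1=a$. Given $x_n$, call $n$ *successful* if some $z\in K$ satisfies
$$c\|z-x_n\|+\frac1n\le r(x_n)-r(z).\tag{3.1}$$
In that case let $x_{n+1}$ be any such $z$; otherwise let $x_{n+1}=x_n$. Since $r\ge0$, summation gives
$$c\sum_{n\ge1}\|x_{n+1}-x_n\|+\sum_{n\text{ successful}}\frac1n\le r(a).\tag{3.2}$$
Hence $x_n$ converges to some $x\in K$ with $\|x-a\|\le r(a)/c$. In particular $x\in D$, so $r(x_n)\to r(x)$. No $z\in K$ can satisfy
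$$c\|z-x\|<r(x)-r(z),\tag{3.3}$$
for such a $z$ would satisfy (3.1) for all large $n$, and the second sum in (3.2) would diverge.

Suppose that $f(x)\ne y$. The condition $c<\kappa$ says that
$$\sigma:=\gamma+\alpha Ml+cM(1+\alpha)<1.$$
Let $u$ be a positive multiple of $y-f(x)$ with $\sigma<\|u\|<1$, and put $p=\Gamma(x)u$. By (i) and (ii), $\|p\|\le M$ and $\|v-p\|\le\alpha M$ for some $v\in T_K(x)$. Take points $z=x+tv+o(t)$ of $K$, where $t\downarrow0$ along a sequence. For small $t$, both $z$ and $x+tp$ lie in $\Omega\cap D$, so (2.1) gives
$$\begin{aligned}
r(z)&\le\|y-f(x)-tu\|+\|f(x)+tu-f(x+tp)\|+l\|x+tp-z\|\\
&\le r(x)-\|u\|t+\gamma t+\alpha Ml\,t+o(t).
\end{aligned}\tag{3.4}$$
Also $\|z-x\|\le M(1+\alpha)t+o(t)$. Therefore
$$r(x)-r(z)-c\|z-x\|\ge(\|u\|-\sigma)t+o(t),$$
which is positive for small $t$. This is the forbidden inequality (3.3), so $f(x)=y$.

(b) Given $y\in B_Y(f(x_0),\kappa\delta)$, apply (a) with $a=x_0$ and $\|y-f(x_0)\|/\delta<c<\kappa$.

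(c) Choose $c$ with $1/L<c<\kappa$. Let $y_1,y_2\in B_Y(f(x_0),c\delta/4)$ and $a\in f_K^{-1}(y_1)\cap B_X(x_0,\delta/2)$. Then (a) applies to $a$ and $y_2$, and gives a point of $f_K^{-1}(y_2)$ within $\|y_1-y_2\|/c$ of $a$. □

**Remark 3.2.** The estimate (3.4) is the local computation of [2], rearranged, and (3.3) is the inequality in the criterion of [6, 8]. The observation that a point improving on the limit also improves on late iterates underlies the principle of [9]. Tests of sufficient decrease, with successful and unsuccessful iterations, are standard in direct search methods [11], and divergent series are a classical way of prescribing step lengths [12]. The contribution here is to use the prescribed thresholds $1/n$ in (3.1) in place of a nearly optimal choice. We have not seen this done elsewhere.

**Remark 3.3.** The routes described in the introduction all need a local computation such as (3.4). They differ in how they reach a point $x$ at which (3.3) has no solution.

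In [2], and through the criterion of [6, 8], this point comes from Ekeland's principle. The usual proof of that principle takes the infimum of $r$ over the points improving on $x_n$ and selects a near-minimizer. It then uses transitivity of the relation 'improves on' to compare different stages (see [3, Theorems 2.5 and 2.7]; this proof and a transfinite one are given in [7, Section 3.2]). The principle of [9] selects a step of nearly maximal length instead, and treats terminating orbits separately.

The first paragraph of our proof has no infimum or supremum, no ordering, no nested sets and no stopping case. The single inequality (3.2) supplies the convergence, the distance bound and the contradiction. That paragraph does the whole work previously assigned to the variational principle: applied to a nonnegative lower semicontinuous function on a complete metric space, it proves the weak form of Ekeland's principle [3, Theorem 1.1].

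Proving (a) first also reduces the five auxiliary constants $\rho,\varepsilon,\eta,\eta_1,h$ of [2] to $c$ and the length of $u$, and removes the case distinction made there for the starting point. The continuity of $f$ outside $D$, assumed in [2], is not used.

**Remark 3.4.** In [2, Theorem 3.4], condition (ii) is replaced by $\Gamma(x)S_Y\subset T_K(x)+\alpha\Gamma(x)\bar B_Y$, where $S_Y$ is the unit sphere. Our proof covers this variant on taking $\|u\|=1$, provided that (i) is assumed on the closed ball $\bar B_Y$. The argument indicated in [2] needs the same proviso, because $\Gamma(x)$ need not be homogeneous.

When $K$ is a convex cone, a closed graph can take the place of the Lipschitz condition. The next theorem contains [2, Theorem 3.8].

**Theorem 3.5.** *Let $K\subset X$ be a closed convex cone, let $f:K\to Y$ have closed graph, and let $M>0$. Assume that at every $x\in K\cap D$ the mapping $f$ has a γ-G inverse derivative $\Gamma(x)$ with*
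$$\Gamma(x)u\in K\quad\text{and}\quad\|\Gamma(x)u\|\le M\|u\|\qquad(u\in B_Y).$$
*Then* (a), (b) *and* (c) *of Theorem 3.1 hold with $\kappa=(1-\gamma)/M$. If $U\subset X$ is open and the assumptions hold at each $x_0\in U\cap K$, with $M$ and $\delta$ depending on $x_0$, then $f(U\cap K)$ is open.*

*Proof.* Let $a,y,c$ be as in (a), and let $r$ be as before. Choose $\eta>0$ with $\sigma:=\gamma+cM+2\eta<1$, and put
$$d(z,x)=c\|z-x\|+\eta\|f(z)-f(x)\|.$$
Construct $(x_n)$ with $d(z,x_n)$ in place of $c\|z-x_n\|$ in (3.1). Summation now gives
$$\sum_{n\ge1}d(x_{n+1},x_n)+\sum_{n\text{ successful}}\frac1n\le r(a).$$
Thus both $(x_n)$ and $(f(x_n))$ converge. As the graph is closed, their limits are $x$ and $f(x)$ for some $x\in K$. Moreover $\|x-a\|\le r(a)/c$, so $x\in D$. No $z\in K$ satisfies $d(z,x)<r(x)-r(z)$, since otherwise every large $n$ would be successful.

Suppose that $f(x)\neq y$, and let $u$ be a positive multiple of $y-f(x)$ with $\sigma<\|u\|<1$. For $t>0$ the point $z=x+t\Gamma(x)u$ lies in the convex cone $K$. By (2.1), as $t\downarrow0$,
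$$r(z)\le r(x)-\|u\|t+\gamma t+o(t),\qquad d(z,x)\le(cM+2\eta)t+o(t).$$
Hence $r(x)-r(z)-d(z,x)\ge(\|u\|-\sigma)t+o(t)>0$ for small $t$, a contradiction. This proves (a), and (b) and (c) follow from it as before. For the last assertion, apply (b) at each $x_0\in U\cap K$, after decreasing $\delta$ so that $D\subset U$. □

**Remark 3.6.** The use of a distance on the graph of $f$ is taken from [2]. There the variational principle is applied twice in the proof of the cone theorem, once for each conclusion. Here both conclusions again come from (a).

## *References*

1. J.-P. Aubin and H. Frankowska, *Set-valued analysis* (Birkhäuser, Boston, 1990).
2. W. Bian and J. R. L. Webb, 'Constrained open mapping theorems and applications', *J. London Math. Soc.* (2) 60 (1999) 897–911.
3. R. Cibulka, 'On almost regular mappings', arXiv:2307.07274.
4. R. Cibulka, M. Fabian and A. Y. Kruger, 'On semiregularity of mappings', arXiv:1711.04420.
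5. I. Ekeland, 'On the variational principle', *J. Math. Anal. Appl.* 47 (1974) 324–353.
6. M. Fabian and D. Preiss, 'A generalization of the interior mapping theorem of Clarke and Pourciau', *Comment. Math. Univ. Carolin.* 28 (1987) 311–324.
7. N. Gigli, 'Some examples of use of transfinite induction in analysis', arXiv:2512.16973.
8. A. D. Ioffe, 'Metric regularity and subdifferential calculus', *Russian Math. Surveys* 55 (2000) 501–558.
9. M. Ivanov and N. Zlateva, 'Long orbit or empty value principle, fixed point and surjectivity theorems', *C. R. Acad. Bulgare Sci.* 69 (2016) 553–562; see also their 'Surjectivity in Fréchet spaces', arXiv:1805.07055, Theorem 16.
10. M. Ivanov and N. Zlateva, 'On characterizations of metric regularity of multi-valued maps', arXiv:1811.08243.
11. T. G. Kolda, R. M. Lewis and V. Torczon, 'Optimization by direct search: new perspectives on some classical and modern methods', *SIAM Rev.* 45 (2003) 385–482.
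12. B. T. Polyak, 'A general method of solving extremum problems', *Soviet Math. Dokl.* 8 (1967) 593–597.
13. S. C. Welsh, 'Open mapping and solvability of nonlinear equations in Banach spaces', *Proc. Roy. Soc. Edinburgh* 126A (1996) 239–246.
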